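# Sharp Rates for Finding Critical Points of Stationary Isotropic Gaussian Random Functions in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the gradient of a high-dimensional stationary isotropic Gaussian random function can be made small. The covariance is assumed valid in all dimensions and sufficiently smooth. Algorithms work in rounds, each consisting of a dimension-independent number of exact evaluations of the function and its gradient, and the dimension tends to infinity first. For the squared exponential covariance, gradient norm $\varepsilon$ takes $\Theta(\varepsilon^{-1/2})$ rounds, and one evaluation per round is enough. For every other non-constant covariance in this class it takes $\Theta(\varepsilon^{-2/5})$ rounds, with a batch size that may depend on $\varepsilon$. The lower bounds cover arbitrary randomized algorithms. The upper bounds are attained by algorithms of gradient span type, which use the cubic Taylor term to cancel a gradient that a linear solver would remove too slowly.

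## 1 Introduction

A non-convex optimizer is usually halted once its gradient is small. In the worst case this takes long. For functions with Lipschitz gradient, reaching $\|\nabla f\|\le\varepsilon$ requires order $\varepsilon^{-2}$ evaluations [4]. Deterministic first order methods need at least order $\varepsilon^{-8/5}$, however many derivatives are Lipschitz [5].

Benning and Döring [2] made an average-case version of this question accessible. They proved that on an isotropic Gaussian random function (GRF), the gradient norm after $n$ steps of a gradient span algorithm converges to a deterministic number $\mathfrak g_n$ as the dimension grows. Their theorem does not say how small $\mathfrak g_n$ can be made, or whether leaving the gradient span helps. We settle both questions, up to constants, for smooth stationary isotropic GRFs when time is measured in rounds. Informally:

> **In the high-dimensional limit, the smallest gradient norm reachable in $n$ rounds of finitely many exact evaluations has order $n^{-2}$ for the squared exponential covariance. It has order $n^{-5/2}$ for every other smooth, non-constant, stationary isotropic covariance that is valid in all dimensions.**

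The second class includes the rational quadratic kernels and the Matérn kernels of smoothness greater than five. For the squared exponential covariance, which is the one simulated in [2], the rate is also sharp in the number of evaluations. In that case we also find the price of a small gradient at a prescribed cost level near the threshold.

### Related work

Worst-case bounds are proved in [4, 5]; see [15] for recent work on randomized methods under higher order smoothness. Average-case rates and optimal methods are known for random *quadratic* functions [10, 11].

For spherical spin glasses, incremental algorithms [6, 13] reach an energy threshold that Lipschitz algorithms cannot pass [7]. Huang and Sellke construct approximate critical points by message passing [8] and give evidence that strictly stable optima are hard to find [9]. Sellke [12] shows that low temperature Langevin dynamics reaches small gradients in pure models. These are the closest results known to us, and they do not give a sharp dependence on $\varepsilon$.

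Several of our tools have earlier sources. Proposition 6 uses the conditioning technique of [1, 2]. The path in Lemma 12 and the threshold in Lemma 8 are stationary versions of those in [6, 7, 13]. Writing a semicircular operator as a shift plus its adjoint is standard in free probability [14]. Chebyshev filters and Lyapunov–Schmidt reduction are classical. The main new ingredients are the recursion (7) and the cancellation step in Lemma 11.

### Organisation of the article

Section 2 states the results. Section 3 explains the exponents informally. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Setting and main results

### 2.1 The class of optimization algorithms

**Definition 1.** An algorithm with $n$ *rounds* and *batch size* $b$ selects at most $b$ points of $\mathbb R^d$ in each round and observes the value and gradient of the function there. After the last round it selects an output $X$. All selections are measurable functions of earlier observations and an independent random seed.

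The algorithm is of *gradient span type* if all its points lie in the span of the earlier gradients and of finitely many orthonormal directions fixed in advance, with coefficients depending only on inner products.

The numbers $n$ and $b$, and the number of fixed directions, never depend on $d$. General algorithms may otherwise depend on $d$ arbitrarily, so preconditioned methods such as Adam and Shampoo are included. Gradient span type extends the notion in [2] by allowing batches and several starting directions.

### 2.2 The class of random function distributions

Let $\mathbf f_d:\mathbb R^d\to\mathbb R$ be a centered GRF with

$$\operatorname{Cov}(\mathbf f_d(x),\mathbf f_d(y))=\tfrac1d\,C\big(\tfrac{\|x-y\|^2}{2}\big).$$

By Schoenberg's theorem (see [2, Section 2.2]), $C$ is valid in all dimensions exactly when $C(t)=\int e^{-st}\nu_0(ds)$ for a finite measure $\nu_0$ on $[0,\infty)$.

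**Assumption 2.** $C$ is valid in all dimensions, is not constant, and $\int s^6\nu_0(ds)<\infty$.

Put $\nu(ds)=s\,\nu_0(ds)$ and

$$M_k(t)=\int s^ke^{-st}\,\nu(ds).$$

Rescaling $\mathbf f_d$ and its argument, we assume $M_0(0)=M_1(0)=1$. We call $C$ *squared exponential* if $\nu$ is a point mass, that is, if $C(t)=e^{-t}+\text{const}$.

### 2.3 Main result: the optimal rate

**Theorem 3.** Under Assumption 2, let $\alpha=2$ if $C$ is squared exponential and $\alpha=5/2$ otherwise. There is $K<\infty$, depending only on $C$, such that for every $n\ge1$:

1. Every sequence of algorithms with $n$ rounds and any fixed batch size satisfies
$$\lim_{d\to\infty}\mathbb P\big(\|\nabla\mathbf f_d(X)\|\ge K^{-1}n^{-\alpha}\big)=1.$$
2. For some algorithm of gradient span type with $n$ rounds and finite batch size, $\|\nabla \mathbf f_d(X)\|$ converges in probability to a number at most $Kn^{-\alpha}$. If $C$ is squared exponential, batch size one suffices.

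The optimal number of rounds for gradient norm $\varepsilon$ is therefore $\Theta(\varepsilon^{-1/2})$ or $\Theta(\varepsilon^{-2/5})$. The first exponent comes from the following trade-off, which is optimized at $\delta\asymp\sqrt\varepsilon$.

**Theorem 4.** Let $C(t)=e^{-t}$. There are constants $K,K'$ such that the following holds for all small $\delta>0$ and all $\varepsilon\in(0,1)$. Put $N=\delta^{-1}+\delta^{1/3}\varepsilon^{-2/3}$. As $d\to\infty$, the probability of

$$\|\nabla\mathbf f_d(X)\|\le\varepsilon\quad\text{and}\quad \delta/K\le\mathbf f_d(X)+2\le\delta$$

tends to one for some algorithm of gradient span type with at most $K'N$ evaluations. It tends to zero for every algorithm with at most $N/K'$ rounds and fixed batch size.

## 3 Discussion of the exponents

This section is heuristic and is not used in the proofs.

Near the threshold, the Hessian $H$ has a semicircular spectrum whose edge touches zero. On such a quadratic, $m$ Krylov steps reduce a generic residual only by the factor $m^{-3/2}$. What remains is a gradient $r$ in the nearly flat directions, which have eigenvalues of order $m^{-2}$ and make up a fraction $m^{-3}$ of all directions.

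A non-quadratic function offers a second way to remove $r$. Take a nearly flat step $y$ with $\|y\|^2\asymp1/m$, chosen so that $\nabla^3\mathbf f_d[y,y]$ correlates with $-r$. This reduces $\|r\|$ by order $m^{-3/2}\|y\|^2\asymp m^{-5/2}$. After linear corrections, the errors it creates have the same order, but they are orthogonal to $r$. Repeating with geometrically growing $m$ gives the exponent $5/2$.

This requires the spectral edge to stay at zero. In general the edge can be steered independently of the cost. For the squared exponential covariance it is determined by the cost, and after $n$ rounds it is still at distance at least of order $1/n$ from zero. This lowers the exponent to $2$.

## 4 Proof of the main results

We first reduce both theorems to a deterministic problem (Sections 4.1–4.2). We then prove the lower bounds (Section 4.3) and construct the algorithms (Sections 4.4–4.6). Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $C$ unless stated otherwise.

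### 4.1 A deterministic model

For a real Hilbert space $V$, let $\Gamma(V)=\bigoplus_{k\ge0}\operatorname{Sym}^kV$ and $\mathcal K(V)=L^2(\nu;\Gamma(V))$. For each $s>0$ the vectors

$$\Phi_s(x)=e^{-s\|x\|^2/2}\bigoplus_k \frac{(\sqrt s\,x)^{\otimes k}}{\sqrt{k!}}$$

span a dense subspace of $\Gamma(V)$, and $\langle\Phi_s(x),\Phi_s(y)\rangle=e^{-s\|x-y\|^2/2}$.

Set $V_0=\ell^2$ and $V_{j+1}=V_0\oplus\mathcal K(V_j)$. These spaces are naturally nested. The completion $\mathcal H$ of their union satisfies $\mathcal H=V_0\oplus\mathcal K(\mathcal H)$. Starting instead from a finite-dimensional $U\subset V_0$ gives a closed subspace $\mathcal H_U=U\oplus\mathcal K(\mathcal H_U)$.

Let $P_j$ be the projection onto $V_j$, let $Q_j=I-P_j$, and let $S$ be multiplication by $s$ on $\mathcal K(\mathcal H)$. For $\tau\ge0$ define

$$\zeta_\tau(x)=\big(s\mapsto e^{-\tau s/2}\Phi_s(x)\big)\in\mathcal H,\qquad F_\tau(x)=\langle x,\zeta_\tau(x)\rangle .$$

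We omit the index when $\tau=0$. The continuously differentiable function $F$ will stand in for $\mathbf f_d$. The parameter $\tau$ will be the squared distance that an algorithm still intends to travel. Directly from the definitions,

$$\langle\zeta_\tau(x),S^k\zeta_{\tau'}(y)\rangle=M_k\Big(\tfrac{\|x-y\|^2+\tau+\tau'}2\Big),\qquad P_{j+1}\zeta(x)=\zeta_{\|Q_jx\|^2}(P_jx).\tag{1}$$

Fix $(x,\tau)$. Let $W_s$ be the unitary operator with $W_s\Phi_s(y)=\Phi_s(x+y)$. Define $T_k:\operatorname{Sym}^k\mathcal H\to\mathcal H$ by $T_kA=(s\mapsto s^{k/2}e^{-\tau s/2}W_sA)$. Then

$$T_j^*S^iT_k=\mathbf 1_{j=k}\,M_{k+i}(\tau)\,I,\tag{2}$$

$$\zeta_{\tau-\|y\|^2}(x+y)=\sum_{k\ge0}\frac{T_ky^{\otimes k}}{\sqrt{k!}}\qquad(\|y\|^2\le\tau).\tag{3}$$

For $\tau=0$ we use only $T_0$ and $T_1$. In all cases $T_0=\zeta_\tau(x)$ and $T_1=D\zeta_\tau(x)$, so

$$\nabla F_\tau(x)=\zeta_\tau(x)+T_1^*x.\tag{4}$$

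Finally, put

$$\mu(x,\tau)=-\langle x,S\zeta_\tau(x)\rangle,\qquad c(x,\tau)=\frac{\mu(x,\tau)}{2\sqrt{M_1(\tau)}}.$$

The value $c=1$ corresponds to a spectral edge at zero. In the squared exponential case $S=I$, so $F_\tau=e^{-\tau/2}F$ and $c(x,\tau)=-F(x)/2$.

### 4.2 Reduction to the model

A *computation* starts from finitely many vectors of $V_0$. In each round it evaluates $\zeta$ at finitely many points in the span of the vectors obtained so far. A finite tuple is *computable in $n$ rounds* if it is a limit of tuples in the spans of $n$-round computations. Its entries then lie in $V_n$. **In the squared exponential case we allow only one point per round in this definition.**

**Lemma 5.** Suppose a computable tuple contains $x$ and $y$, and let $\tau>0$. Appending any of $\zeta_\tau(x)$, $T_ky^{\otimes k}$ with $k\le4$, $ST_1y$, or $\nabla F_\tau(x)$ costs $O(1)$ rounds.

*Proof.* These vectors depend continuously on $(x,y)$, so we may assume that $x,y$ lie in the span of a computation.

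For orthonormal $u_i\in V_0$, (1) gives $\frac1J\sum_{i\le J}\zeta(x+\sqrt\tau u_i)\to\zeta_\tau(x)$. In the squared exponential case we simply have $\zeta_\tau=e^{-\tau/2}\zeta$.

By (3), $T_ky^{\otimes k}$ is a multiple of the $k$-th derivative of $t\mapsto\zeta_{\tau-t^2\|y\|^2}(x+ty)$ at zero. Also $ST_1y=-2\partial_\tau T_1y$. Both are limits of finite differences. By (1), $T_1^*x$ is a linear combination of $x$ and the earlier evaluation points, so (4) covers the gradient. ∎

**Proposition 6.**

(a) For any sequence of algorithms with $n$ rounds and fixed batch size, there are random points $\hat x_d\in V_n$ such that $\mathbf f_d(X)-F(\hat x_d)$ and $\|\nabla\mathbf f_d(X)\|-\|\nabla F(\hat x_d)\|$ tend to zero in probability.

(b) Let $x$ be computable in $n$ rounds. There are $n$-round algorithms of gradient span type for which $(\mathbf f_d(X),\|\nabla \mathbf f_d(X)\|)$ converges in probability to a limit arbitrarily close to $(F(x),\|\nabla F(x)\|)$. Their batch size is one in the squared exponential case.

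*Proof.* (a) Treat the output as an additional round. List the distinct evaluation points as $X_1,\dots,X_N$ in the order of their rounds, adding dummy points so that $N$ is deterministic. Let $E_l$ be the span of all points up to and including the round of $X_l$. Let $\Pi_l$ be the projection onto $E_l^\perp$. The points are previsible, so they may be treated as deterministic when we condition on the past [2, 3].

The kernel $M_0(\|x-y\|^2/2)$ is strictly positive definite. Gram–Schmidt in its reproducing kernel Hilbert space gives orthonormal functions

$$\varphi_l=\sum_{i\le l}t_{li}\,M_0(\|\cdot-X_i\|^2/2),\qquad \varphi_l(X_i)=0\quad(i<l).$$

Let $\mathcal R$ be the reproducing kernel Hilbert space of $C(\|x-y\|^2/2)$. For $u\perp E_l$, the function $h_{l,u}(x)=\langle u,x\rangle\varphi_l(x)$ represents the functional $h\mapsto\sum_it_{li}\partial_uh(X_i)$ in $\mathcal R$. Hence $\langle h_{l,u},h_{l,u'}\rangle_{\mathcal R}=\langle u,u'\rangle$. It vanishes, together with its gradient, at $X_1,\dots,X_{l-1}$, so it is orthogonal to all earlier observations. Consequently

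$$\xi_l=\Pi_l\sum_{i\le l}t_{li}\nabla\mathbf f_d(X_i)$$

has conditional law $\mathcal N(0,\Pi_l/d)$.

The $l$-th evaluation adds at most $d+1$ dimensions to the observed subspace of $\mathcal R$. The functions $h_{l,u}$ account for all but at most $N+1$ of them. The conditional mean of $\mathbf f_d$ therefore changes by $h_{l,\xi_l}$ plus a term whose expected squared norm is at most $(N+1)/d$.

The Gram matrix of the $\xi_l$ tends to the identity. Orthonormalize them in reverse order, obtaining $\tilde\xi_l\perp E_l$ with $\|\tilde\xi_l-\xi_l\|\to0$. The final conditional mean then differs from

$$\tilde F(x)=\sum_l\langle\tilde\xi_l,x\rangle\varphi_l(x)$$

by a function whose $\mathcal R$-norm tends to zero in probability. This norm bounds values and gradients uniformly in $x$ and $d$. At $X$, the conditional mean has the same value and gradient as $\mathbf f_d$.

It remains to embed $\tilde F$ in the model. Inside $\operatorname{span}\{X_l,\tilde\xi_l: l\le N\}$, map the orthogonal complement of the $\tilde\xi_l$ isometrically into $V_0$. Each $X_l$ is orthogonal to the $\tilde\xi_i$ of its own and later rounds. We can therefore extend this map $\iota$ round by round, setting

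$$\iota\tilde\xi_l=\sum_{i\le l}t_{li}\,\zeta(\iota X_i).$$

By (1) and induction, $\iota$ is an isometry, and it maps the points of round $j+1$ into $V_j$. Put $\hat x_d=\iota X$. Then $\zeta(\hat x_d)=\sum_l\varphi_l(X)\,\iota\tilde\xi_l$. Together with (1) and (4), this gives $F(\hat x_d)=\tilde F(X)$ and $\nabla F(\hat x_d)=\iota\nabla\tilde F(X)$.

(b) By continuity, assume that $x$ lies in the span of a computation with distinct points $z_l$. Express each $z_l$, and $x$, in orthonormal starting vectors and the Gram–Schmidt vectors of the $\zeta(z_i)$ from earlier rounds. On $\mathbf f_d$, use the same coefficients with fixed orthonormal directions and the vectors $\xi_i$.

This algorithm is of gradient span type. The joint Gram matrix of its points and the $\xi_i$ converges to that of the computation. At distinct points, $\tilde F(X)$ and $\|\nabla\tilde F(X)\|$ are continuous functions of this matrix, so the proof of (a) gives the claim. ∎

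### 4.3 Lower bounds

**Proposition 7.** Let $n\ge1$, $x\in V_n$ and $c=c(x,0)$. Then

$$\|\nabla F(x)\|\gtrsim n^{-5/2}.\tag{5}$$

If $|c|\le1$, then also

$$\|\nabla F(x)\|\gtrsim\sqrt{1-c^2}\;n^{-3/2}.\tag{6}$$

*Proof.* Write $\zeta=\zeta(x)$, $g=\|\nabla F(x)\|$ and $M_2=M_2(0)\ge1$. Choose $\chi\in\mathbb C$ with $|\chi|\le1$ and $\chi+1/\chi=2c$. In the complexification of $\mathcal H$, with $\langle\cdot,\cdot\rangle$ extended bilinearly, put

$$e=x+\chi\zeta,\qquad D_j=\|Q_je\|,\qquad \rho_j=\|Q_jx\|^2,\qquad z_j=\|Q_j\zeta\|.$$

We have $D_{n+1}=0$, $z_0=1$ and $\sqrt{\rho_j}\le z_j+D_j$. By (1), $z_{j+1}^2=1-M_0(\rho_j)\le\rho_j$ and $\langle e,S\zeta\rangle=-2c+\chi=-1/\chi$.

*Step 1: a recursion.* Define $\tilde Ty=T_1y+\langle x,y\rangle S\zeta$. Since $T_1^*\zeta=0$, (4) gives

$$\tilde T^*e=\nabla F(x)-e/\chi.$$

Differentiating the second identity in (1) shows that $\tilde T$ maps $V_j^\perp$ into $V_{j+1}^\perp$. By (2), its norm on $V_j^\perp$ is at most $\sqrt{1+M_2\rho_j}$. Applying $Q_j$ to $e=\chi(\nabla F(x)-\tilde T^*e)$ yields

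$$D_j\le g+\sqrt{1+M_2\rho_j}\;D_{j+1}.\tag{7}$$

Let $j_0$ be the least index with $\rho_{j_0}\le1/n$. By (7) and concavity of $1-M_0$,

$$D_{j_0}\lesssim ng,\qquad z_{j_0}\gtrsim n^{-1/2}.$$

If $|c|\le1$, then $D_{j_0}\ge|\operatorname{Im}\chi|\,z_{j_0}=\sqrt{1-c^2}\,z_{j_0}$. This proves (6).

*Step 2: small $\rho_j$.* Choose $\bar\rho\in(0,1/M_2]$ such that

$$\sqrt\rho\ge(1+0.24M_2\rho)\sqrt{1-M_0(\rho)}\qquad(\rho\le\bar\rho).$$

This is possible because $1-M_0(\rho)=\rho-M_2\rho^2/2+O(\rho^3)$. Let $t\in(0,0.02]$ be a constant, fixed in Step 3. If $gn^{5/2}$ is small enough in terms of $t$, then

$$D_{j_0}\le tz_{j_0}^3,\qquad g\le tz_{j_0}^5/10.$$

We derive a contradiction from these bounds. Suppose $j<j_0$, $\rho_j\le\bar\rho$ and $D_{j+1}\le tz_{j+1}^3$. Since $z_{j_0}^2\le z_{j+1}^2\le\rho_j$, (7) gives

$$D_j\le tz_{j+1}^3(1+0.6M_2\rho_j)\le2t\rho_jz_{j+1}.$$

Hence $z_j\ge\sqrt{\rho_j}-D_j\ge(1+0.2M_2\rho_j)z_{j+1}$, and therefore $D_j\le tz_j^3$. Backward induction reaches an index $j_1$ with $D_{j_1}\le t$ and $\rho_j>\bar\rho$ for all $j<j_1$.

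*Step 3: large $\rho_j$.* Let

$$\delta_0=\inf_{\rho\ge\bar\rho}\big(\sqrt\rho-\sqrt{1-M_0(\rho)}\big)>0.$$

For $j<j_1$ we have $z_j\ge z_{j+1}+\delta_0-D_j$. Inserting $\sqrt{\rho_j}\le1+D_j$ into (7) gives

$$D_j\le2g+4\sqrt{M_2}\,D_{j+1}\qquad\text{whenever }\sqrt{M_2}\,D_{j+1}\le\tfrac12.$$

Recall that $g\le t$. Choose $t$ so small that this recursion keeps $D_j\le\min\{\delta_0/2,\,1/(2\sqrt{M_2})\}$ for $\lceil2/\delta_0\rceil+1$ backward steps. Each step increases $z_j$ by at least $\delta_0/2$. Since $z_j\le1$, the index $0$ is reached within these steps. But $S\zeta\perp V_0$, so

$$1\le|1/\chi|=|\langle Q_0e,S\zeta\rangle|\le\sqrt{M_2}\,D_0\le\tfrac12 .$$

This contradiction proves (5). ∎

**Lemma 8.** In the squared exponential case, $|F(x)|\le2-\frac1{2(n+1)}$ for all $x\in V_n$.

*Proof.* With $\rho_j$ as above, put $w_j=e^{-\rho_j/2}$, $w_{-1}=0$ and $\Delta_j=w_j-w_{j-1}$. Then $\sum_{j=0}^n\Delta_j=1$. For $1\le j\le n$, the components of $x$ and $\zeta(x)$ in $V_j\ominus V_{j-1}$ have squared norms

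$$\rho_{j-1}-\rho_j\le\frac{2\Delta_j}{w_{j-1}}\qquad\text{and}\qquad w_{j-1}^2-w_{j-2}^2\le w_{j-1}(2\Delta_{j-1}-\Delta_{j-1}^2).$$

By Cauchy–Schwarz and the AM–GM inequality,

$$|F(x)|\le\sum_{j=1}^n\big(\Delta_j+\Delta_{j-1}-\tfrac12\Delta_{j-1}^2\big)\le2-\tfrac12\sum_{j=0}^n\Delta_j^2\le2-\frac1{2(n+1)}.\qquad∎$$

*Proof of the lower bounds in Theorems 3 and 4.* By Proposition 6(a) it suffices to consider $x\in V_n$. The case $\alpha=5/2$ is (5). In the squared exponential case, Lemma 8 gives $1-c^2\gtrsim1/n$, so (6) gives $\|\nabla F(x)\|\gtrsim n^{-2}$.

If $F(x)+2\asymp\delta$ and $\|\nabla F(x)\|\le2\varepsilon$, then Lemma 8 gives $n\gtrsim1/\delta$, and (6) gives $n\gtrsim\delta^{1/3}\varepsilon^{-2/3}$. ∎

### 4.4 Two filters

On $\ell^2(\mathbb N_0)$, define $(J_cq)_i=q_{i-1}+2cq_i+q_{i+1}$ with $q_{-1}=0$. Let $\mathbf e_0$ be the first unit vector. For $c\in[-1,1]$ and real $m\ge1$, put

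$$\sigma=\max\{\sqrt{1-c^2},\,1/m\},\qquad \beta=\sigma/\sqrt m,\qquad\lambda=\sigma/m .$$

**Lemma 9.** There are sequences $q=q^{c,m}$ and $\tilde q=\tilde q^{c,m}$, supported in $[0,m)$, with

$$q_0=1,\qquad\|q\|\asymp1/\beta,\qquad\|J_cq\|\lesssim m^{-1/2},$$

$$\tilde q_0=-c,\qquad\|\tilde q\|\lesssim\sqrt m,\qquad\|J_c\tilde q+\mathbf e_0\|\lesssim\beta .$$

*Proof.* Write $c=\cos\theta$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Obtain $q$ and $\tilde q$ by multiplying

$$(-1)^i\frac{\sin((i+1)\theta)}{\sin\theta}\qquad\text{and}\qquad(-1)^{i+1}\cos((i+1)\theta)$$

by $\omega_i=\omega(i/m)$, taking limits if $\sin\theta=0$. Both displayed sequences solve $a_{i-1}+2ca_i+a_{i+1}=0$, with $a_{-1}=0$ and $a_{-1}=1$ respectively. The cutoff creates the error

$$(a_{i+1}-a_{i-1})(\omega_{i+1}-\omega_i)+a_{i-1}(\omega_{i+1}-2\omega_i+\omega_{i-1})$$

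at $O(m)$ indices. For the first sequence, $|a_{i+1}-a_{i-1}|\le2$ and $|a_{i-1}|\lesssim1/\sigma$, so the error is $O(1/m)$. For the second, these bounds are $2\sin\theta$ and $1$, so the error is $O(\sigma/m)$. This proves all upper bounds.

For the lower bound on $\|q\|$, assume $\theta\le\pi/2$ by symmetry and let $j=\lfloor m/2\rfloor+1$. If $j\theta\le\pi$, then $\|q\|^2\gtrsim j^3$. Otherwise $\sum_{i=1}^j\sin^2(i\theta)\ge j/2-1/(2\sin\theta)\ge j/4$. In both cases $\|q\|^2\gtrsim m/\sigma^2$. ∎

**Corollary 10.** The unit vector $p^{c,m}=q^{c,m}/\|q^{c,m}\|$ satisfies $\|J_cp^{c,m}\|\lesssim\lambda$.

### 4.5 One stage of the algorithm

Let $v=M_3-M_2^2/M_1$. In the squared exponential case $v=0$. Otherwise, strict Cauchy–Schwarz and continuity give $v\asymp1$ on $[0,1]$.

**Lemma 11.** There are constants $\eta\in(0,1)$ and $K_0$ with the following property. Let $\tau\in(0,1]$, and let $x\in\mathcal H_U$ be computable with $c=c(x,\tau)\in[-1,1]$. Put $r=\nabla F_\tau(x)$. Choose

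- a scale $m\ge1$;
- a unit sequence $p$ supported in $[0,m)$, and put $\Lambda=\|J_cp\|$;
- numbers $a\in[0,\eta/m]$ and $|\gamma|\le\beta$.

Then there is a step $y$, continuous in $a$, with $a\le\|y\|^2\le K_0a\le1$. The point $x+y$ lies in some $\mathcal H_{U'}$ and is computable in $O(m)$ further rounds. If $\tau'=\tau-\|y\|^2\ge0$, then $r'=\nabla F_{\tau'}(x+y)$ and $c'=c(x+y,\tau')$ satisfy

$$\|r'\|^2\le(\|r\|-\beta a)^2+O\big(a(\Lambda+\lambda)^2\big),\tag{8}$$

$$c'=c-\kappa_1a\langle p,J_cp\rangle-\kappa_2a\gamma+O(a\lambda),\tag{9}$$

where

$$\kappa_1=\frac{M_2(\tau)}{4\sqrt{M_1(\tau)M_1(\tau')}},\qquad\kappa_2=\frac{v(\tau)}{2\sqrt{M_1(\tau)}}.$$

*Proof.* Here $M_k$ and $v$ are evaluated at $\tau$, and $\mu=\mu(x,\tau)$. Note that $M_k\asymp1$ for $k\le5$. We repeatedly use $a^2\le m^{-2}\le\lambda$ and $\sqrt a\,\beta\le\lambda$. Define

$$L=T_1/\sqrt{M_1},\qquad L'=(S-M_2/M_1)T_1,\qquad H=T_1+T_1^*+\mu .$$

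By (2), $L$ is an isometry, $L^*L'=0$ and $L'^*L'=vI$. The space $V_0$ and the ranges of $L',T_2,T_3,\dots$ are mutually orthogonal and lie in $\ker L^*$. Write $q(L)=\sum_iq_iL^i$. For every $w\in\ker L^*$,

$$\|q(L)w\|=\|q\|\,\|w\|,\qquad Hq(L)w=\sqrt{M_1}\,(J_cq)(L)w.\tag{10}$$

Moreover, orthogonal vectors in $\ker L^*$ have orthogonal orbits under $L$.

Since $x\in\mathcal H_U$, the unitaries $W_s$ map $\Gamma(\mathcal H_U)$ onto itself. Therefore $T_k$ and $ST_k$ map $\operatorname{Sym}^k\mathcal H_U$ into $\mathcal H_U$, and they map its orthogonal complement into $\mathcal H_U^\perp$. In particular $T_k^*x\in\operatorname{Sym}^k\mathcal H_U$ and $r\in\mathcal H_U$.

*Step 1: construction.* Choose a unit vector $u\in V_0$ orthogonal to $U$, and put $b=p(L)u$. Let $\hat r=r/\|r\|$, with $\hat r=0$ if $r=0$. With $\hat r\odot b=\frac12(\hat r\otimes b+b\otimes\hat r)$, define

$$w=-\frac{\sqrt2\,\beta}{M_2}\,T_2(\hat r\odot b)+\gamma L'b,\qquad y^0=\sqrt a\,\big(b+q^{c,m}(L)w\big).$$

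The first term of $w$ will cancel part of $r$, and the second will steer $c$. Since $\|w\|\lesssim\beta$, we have $\|y^0\|\lesssim\sqrt a$.

We next correct for the nonlinear terms $N(y)=\sum_{k=2}^4T_ky^{\otimes k}/\sqrt{k!}$, using filters of decreasing length. Set $y^{-1}=0$ and $\ell=\lfloor\log_2m\rfloor$, and define

$$y^{l+1}=y^l+M_1^{-1/2}\,\tilde q^{\,c,\,m2^{-l}}(L)\big(N(y^l)-N(y^{l-1})\big),\qquad 0\le l\le\ell.$$

Put $y=y^{\ell+1}$ and $\bar y=y^\ell$. All these vectors lie in $\mathcal H_U^\perp$, and also in $\mathcal H_{U'}$ for $U'=U+\mathbb Ru$. The filter lengths sum to $O(m)$, so Lemma 5 and polarization give the stated cost.

On the ball of radius $2\|y^0\|$, the map $N$ has Lipschitz constant $O(\sqrt a)$. The filters $\tilde q$ have norm $O(\sqrt m)$, and $am\le\eta$. For small $\eta$, induction therefore gives

$$\|y^l-y^{l-1}\|\le8^{-l}\|y^0\|,\qquad\|N(y^l)-N(y^{l-1})\|\lesssim8^{-l}a .$$

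In particular $\|y-\bar y\|\lesssim\sqrt a\,m^{-3}$. The projection of $y$ onto the span of the orbit of $u$ is $\sqrt a\,b$. Hence $\rho=\|y\|^2\in[a,K_0a]$, and we may decrease $\eta$ so that $K_0\eta\le1$.

*Step 2: the linear equation.* The $l$-th filter has error $O(8^{l/2}\beta)$ in Lemma 9. By (10) and telescoping,

$$Hy+N(y)=\sqrt{M_1a}\,(J_cp)(L)u+R,\tag{11}$$

where

$$\|R\|\lesssim\sqrt{a/m}\,\beta+\sum_l8^{-l/2}\beta a+am^{-3}\lesssim\sqrt a\,\lambda .$$

The operators $L'^*$ and $T_k^*$, $k\ge2$, annihilate the range of $L$. They therefore see only the zeroth filter coefficients, $q_0=1$ and $\tilde q_0=-c$. Thus $L'^*y=\gamma v\sqrt a\,b$, and $T_k^*y=0$ for $k\ge5$. For $2\le k\le4$,

$$T_k^*y=-\frac{cM_k}{\sqrt{M_1\,k!}}\,\bar y^{\otimes k}-\mathbf 1_{k=2}\sqrt{2a}\,\beta\;\hat r\odot b.\tag{12}$$

In the same way, $(ST_k)^*y=(M_{k+1}/M_k)\,T_k^*y$ for all $k\ge2$.

*Step 3: the new value of $c$.* Let $\mu'=\mu(x+y,\tau')$. By (3) and $y\perp\mathcal H_U$,

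$$\mu'=\mu-\frac{M_2}{M_1}\langle y,T_1y\rangle-\gamma va-\langle y,SN(y)\rangle .$$

Since $\langle\hat r,y\rangle=0$, (12) gives

$$\langle y,N(y)\rangle=-\frac{cM_2\rho^2}{2\sqrt{M_1}}+O(a\lambda),\qquad\langle y,SN(y)\rangle=-\frac{cM_3\rho^2}{2\sqrt{M_1}}+O(a\lambda).$$

Pairing (11) with $y$ gives

$$2\langle y,T_1y\rangle=-\mu\rho+\sqrt{M_1}\,a\langle p,J_cp\rangle-\langle y,N(y)\rangle+O(a\lambda).$$

Combining these identities with $\mu=2c\sqrt{M_1}$, we obtain

$$\mu'=2c\left[\sqrt{M_1}+\frac{M_2\rho}{2\sqrt{M_1}}+\Big(\frac{M_3}{4\sqrt{M_1}}-\frac{M_2^2}{8M_1^{3/2}}\Big)\rho^2\right]-\frac{M_2\,a\langle p,J_cp\rangle}{2\sqrt{M_1}}-\gamma va+O(a\lambda).\tag{13}$$

The bracket equals $\sqrt{M_1(\tau-\rho)}+O(\rho^3)$. Dividing by $2\sqrt{M_1(\tau')}$ proves (9), because replacing $\tau'$ by $\tau$ in the term with $\gamma$ costs only $O(a^2\beta)=O(a\lambda)$.

*Step 4: the new gradient.* Differentiate $F_{\tau'}$ at $x+y$ using (3), with $\tau'$ held fixed. For $k\ge2$, the contraction of $T_k^*x$ with $y$ vanishes. Writing contractions with square brackets, we get

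$$r'=r+Hy+\sum_{k\ge2}\frac{T_ky^{\otimes k}}{\sqrt{k!}}+(\mu'-\mu)y+\sum_{k\ge2}\frac{k\,(T_k^*y)[y^{\otimes(k-1)}]}{\sqrt{k!}} .$$

The first sum differs from $N(y)$ by a vector of squared norm $\sum_{k\ge5}M_k\rho^k/k!\le M_5(0)\rho^5\lesssim a\lambda^2$. By (11), $Hy$ and the first sum together therefore have norm $O(\sqrt a(\Lambda+\lambda))$.

By (13) and (12), the last two terms equal, respectively,

$$\frac{cM_2\rho}{\sqrt{M_1}}\,y+O\big(\sqrt a(\Lambda+\lambda)\big)\qquad\text{and}\qquad-\frac{cM_2\rho}{\sqrt{M_1}}\,y-\beta a\,\hat r+O(\sqrt a\,\lambda).$$

The displayed multiples of $y$ cancel. All error terms lie in $\mathcal H_U^\perp$, whereas $r-\beta a\hat r\in\mathcal H_U$. Pythagoras' theorem gives (8). ∎

Call a stage *full* if $a=\eta/m$. In a full stage, the error term in (8) is $O((1+\Lambda/\lambda)^2(\beta a)^2)$. Expanding the square shows that, for a constant $K_1$ and any number $G$,

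$$G\ge\max\big\{\|r\|,\;K_1(1+\Lambda/\lambda)^2\sigma m^{-3/2}\big\}\quad\Longrightarrow\quad\|r'\|\le G-\tfrac\eta2\,\sigma m^{-3/2}.\tag{14}$$

### 4.6 Upper bounds

We first need a starting point of fixed accuracy. Its cost will be a constant.

**Lemma 12.** For every $\tau\in(0,1]$ and $t>0$ there is a computable $x\in\mathcal H_{\{0\}}$ with $\|\nabla F_\tau(x)\|\le t$ and $0\le1-c(x,\tau)\le t$.

*Proof.* Fix $\ell>0$, and put $h=\ell/N$ and $\tau_j=\tau+\ell-jh$. In this proof, constants may depend on $\ell$. Starting from $y_0=0$ and $Z_{-1}=0$, define

$$Z_j=\zeta_{\tau_j}(y_j),\qquad b_j=\|Z_j-Z_{j-1}\|,\qquad e_{j+1}=\frac{Z_j-Z_{j-1}}{b_j},\qquad y_{j+1}=y_j-\sqrt h\,e_{j+1}.$$

By (1) and induction, $\langle Z_i,Z_j\rangle=M_0(\tau_i)$ for $0\le i\le j$, and the $e_j$ are orthonormal.

Write $w_j=M_1(\tau_j)$, $w_{-1}=0$ and $R_j=\sqrt h/b_j$. Then $b_0^2=M_0(\tau_0)$ and $R_0=O(\sqrt h)$, while $R_j=w_j^{-1/2}+O(h)$ for $j\ge1$. Hence

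$$\mu_i:=\sum_{j<i}R_j(w_j-w_{j-1})=2\sqrt{w_i}-2\sqrt{w_0}+O(\sqrt h).$$

Take $x=y_N=-\sum_{j<N}R_j(Z_j-Z_{j-1})$. By (1) and (4), $\mu(x,\tau)=\mu_N$ and

$$\nabla F_\tau(x)=b_Ne_{N+1}+\sum_{i=1}^N\big(b_{i-1}-\sqrt h\,\mu_i+\mathbf 1_{i<N}\sqrt h\,R_iw_{i-1}\big)e_i .$$

The coefficient of $e_i$ is $2\sqrt{hw_0}+O(h)$ for $1<i<N$. It is $b_0+O(\sqrt h)$ for $i=1$, and $O(\sqrt h)$ for $i\ge N$. As $N\to\infty$, it follows that

$$\|\nabla F_\tau(x)\|^2\to M_0(\tau+\ell)+4\ell M_1(\tau+\ell),\qquad 1-c(x,\tau)\to\sqrt{M_1(\tau+\ell)/M_1(\tau)}>0 .$$

Since $\nu(\{0\})=0$, both limits tend to zero as $\ell\to\infty$ by dominated convergence. ∎

By Proposition 6(b), it remains to construct computable points with the required gradient norms. Bounded values of $n$ are covered by the output $0$.

**The case $\alpha=5/2$.** Consider the invariant

$$I(m):\qquad 0\le1-c\le Bm^{-3},\qquad\|r\|\le Dm^{-5/2}.$$

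For $m\ge2B$ it implies $\sigma=1/m$. Run a full stage with $p=p^{c,m}$. By (9) and Corollary 10,

$$|c'-c+\kappa_2a\gamma|\le K_2m^{-3},$$

where $K_2$ does not depend on $B$ or $D$. Fix $B=16K_2$, and choose $\gamma$ so that $c-\kappa_2a\gamma=1-K_2m^{-3}$. Since $\kappa_2\asymp1$, we have $|\gamma|\lesssim m^{-2}$. This is at most $\beta=m^{-3/2}$ for large $m$, as Lemma 11 requires.

We obtain $0\le1-c'\le B(2m)^{-3}$. For a large constant $D$, (14) gives $\|r'\|\le(D-\eta/2)m^{-5/2}$. Hence there is $\vartheta\in(0,1]$ such that, for large $m$, a full stage turns $I(m)$ into $I(m')$ for every $m'\in[m,(1+\vartheta)m]$.

We must also finish at $\tau=0$. Put $A=K_0\eta(1+\vartheta)/\vartheta$, and tie the scale to $\tau$ by $m=A/\tau$. A full stage reduces $\tau$ by an amount between $\eta/m$ and $K_0\eta/m$. It therefore multiplies $m$ by a factor in $[1+\eta/A,\,1+\vartheta]$, and the invariant is preserved.

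Start at a large constant $m_0\ge A$, with $I(m_0)$ supplied by Lemma 12. The scales grow geometrically, so reaching a scale $m\asymp n$ costs $O(n)$ rounds.

Now keep $m$ fixed, and run full stages as long as $\|y\|^2<\tau$. There are at most $A/\eta$ of them, and they preserve $I(m)$. In the next stage, decrease $a$ until $\|y\|^2=\tau$, which is possible by continuity. By (8), the resulting point satisfies $\|\nabla F(x)\|\lesssim n^{-5/2}$. The total cost is $O(n)$ rounds, and rescaling $n$ proves the claim.

**The squared exponential case.** Here $c=-F(x)/2$ lies in $(-1,1)$ by Lemma 8, and $F_\tau=e^{-\tau/2}F$. We can therefore reset $\tau$ to $1$ after each stage. This leaves $c$ unchanged and does not increase $\|r\|$. All stages below are full, with $\gamma=0$, and $\kappa_1\in[\frac18,\frac14]$.

*Phase 1: approaching the threshold.* Consider the invariant

$$1-c\le Bm^{-2},\qquad\|r\|\le Dm^{-5/2}.\tag{15}$$

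For $B\ge1$ it gives $1/m\le\sigma\le\sqrt{2B}/m$. Use $p=p^{1,m}$, so that $J_cp=-2(1-c)p+O(m^{-2})$. For a sufficiently large constant $B$, (9) gives

$$1-c'=(1-c)(1-2\kappa_1a)+O(a\sqrt B\,m^{-2})\le Bm^{-2}\Big(1-\frac\eta{8m}\Big).$$

We have $\Lambda/\lambda\lesssim B$. For $D$ large in terms of $B$, (14) thus gives $\|r'\|\le(D-\eta/2)m^{-5/2}$.

For large $m$, each stage therefore preserves (15) with $m$ replaced by $m+\eta/16$. Starting from Lemma 12, we reach (15) at any prescribed large scale $m_1$ with $O(m_1^2)$ evaluations. At that point Lemma 8 gives $1-c\ge k\,m_1^{-2}$ for a constant $k>0$.

*Phase 2: removing the gradient.* Use $p=p^{c,m}$, starting at $m=m_1$. As long as

$$\tfrac k2\,m_1^{-2}\le1-c\le2Bm_1^{-2},\tag{16}$$

we have $\sigma\asymp1/m_1$. By (14), there are constants $D'\ge D$ and $\vartheta'>0$ such that each stage preserves

$$\|r\|\le D'm_1^{-1}m^{-3/2}$$

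with $m$ replaced by $(1+\vartheta')m$.

By (9), a stage changes $c$ by $O(m_1^{-1}m^{-2})$. These changes sum to $O(m_1^{-3})$, so (16) persists when $m_1$ is large. For any $m\ge m_1$ we have thus computed, with $O(m_1^2+m)$ evaluations, a point with

$$F(x)+2\asymp m_1^{-2},\qquad\|\nabla F(x)\|\lesssim m_1^{-1}m^{-3/2}.$$

Taking $m\asymp m_1^2\asymp n$ proves the case $\alpha=2$ of Theorem 3. Taking $m_1\asymp\delta^{-1/2}$ and $m\asymp m_1+\delta^{1/3}\varepsilon^{-2/3}$, with sufficiently large constants, proves Theorem 4. ∎

## 5 Outlook

Three questions remain open.

1. **Batch size.** For covariances other than the squared exponential, the algorithm averages over a batch to approximate $\zeta_\tau$, and we have not bounded the size of that batch. The lower bound $\varepsilon^{-2/5}$ also applies to the total number of evaluations, but we do not know whether it is sharp for that count.
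2. **Finite dimension and precision.** The results take $d\to\infty$ first and use exact evaluations, including finite differences. We have not determined the dimension or numerical precision needed for a given $\varepsilon$.
3. **Second order guarantees.** The outputs have small gradient, but we prove no bound on the smallest Hessian eigenvalue there.
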